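\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Objective functions for which gradient descent is a gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65K05; 65C30; 53C40; 17C20}
\keywords{gradient schemes; modified objective functions; Jordan algebras; isoparametric submanifolds}

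\begin{document}

\begin{abstract}
At second order, the gradient scheme with step size $h$, with or without noise, follows a modified equation whose drift derives from the modified objective function $F+\frac h4\|\nabla F\|^2$. We determine when a modified objective function persists to all orders. For any smooth $F$, if the deterministic scheme has one of order four, then it has one of every order. For analytic strongly convex $F$ with $L$-Lipschitz gradient, this happens if and only if gradient descent is exactly a gradient flow for two step sizes, and then it is one for all step sizes below $1/L$. We list these functions. They are the orthogonal sums of trace functions on Euclidean Jordan algebras, of sums over singular values, and of functions attached to quartic solutions of an eikonal equation. Order three, or one step size, is not enough. With isotropic noise of arbitrary amplitude, only sums of univariate and radial functions remain.
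\end{abstract}

\maketitle

\section{Introduction}

A common way to understand the gradient scheme
\[
X_{n+1}=X_n-h\nabla F(X_n)+h\sigma\gamma_{n+1},
\]
where the $\gamma_n$ are independent standard Gaussian vectors, is to replace it with a differential equation that depends on $h$. At second order this modified equation is again of gradient type, with $F$ replaced by
\[
F^h=F+\frac h4\|\nabla F\|^2,
\]
see \cite{LTE,BD}. The function $F^h$ is widely read as the objective that the algorithm implicitly minimizes. It is also a tool: Br\'ehier, Dambrine and En-Nebbazi \cite{BDE} prove second order weak error estimates, uniform in time, from its strong convexity. In \cite[Remark~2.2]{BDE} they consider the alternative drifts
\begin{equation}\label{eq:drifts}
-\Bigl(I-\frac h2\nabla^2F\Bigr)^{-1}\nabla F,\qquad -\exp\Bigl(\frac h2\nabla^2F\Bigr)\nabla F,
\end{equation}
and observe that these do not appear to be gradients in general. Similar observations on higher order models are made in \cite{RWQD,CS}. The contrast with symplectic integrators is sharp, since these have a modified Hamiltonian of every order for every Hamiltonian \cite[Chapter~IX]{HLW}.

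We ask for which $F$ the gradient structure survives. The question has three natural readings. When are the drifts \eqref{eq:drifts} gradients? When is there a modified objective function of every order? When does gradient descent coincide with a gradient flow sampled at the times $nh$? Quadratic, separable and radial functions are the evident examples.

Our first result, Theorem~\ref{theo:1}, concerns arbitrary smooth functions and $\sigma=0$. The first two questions have the same answer, given by two identities. With $g=\nabla F$ and $H=\nabla^2F$, they read
\[
[H,\partial_gH]=0,\qquad [H,\partial_{Hg}H]=0 .
\]
These are the obstructions met at orders three and four, and no new obstruction appears later.

Our second result, Theorem~\ref{theo:2}, concerns analytic strongly convex functions with Lipschitz gradient. It shows that the third question has the same answer too, even if exactness is required for only two step sizes, and it gives all the solutions. They include matrix functions such as
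\[
F(X)=\frac\mu2\|X\|^2+\operatorname{Tr}\bigl((\epsilon^2I+X^\top X)^{1/2}\bigr),
\]
some exceptional examples in dimensions $27$ and $54$, and functions built on the inhomogeneous isoparametric hypersurfaces of Ferus, Karcher and M\"unzner \cite{FKM}. Our third result, Theorem~\ref{theo:3}, shows that isotropic noise shortens this list to the evident examples.

The closest earlier work that we know is by Charles and Rush \cite{CR}. Motivated by federated learning, they ask when the iterates of $\id-h\nabla F$ are gradients. They prove it for quadratic and separable functions and for generalized linear models with orthogonal data. In the class of Theorem~\ref{theo:2}, our list also describes all functions that have their property for every small $h$, see Section~\ref{sec:consequences}. We are not aware of an earlier classification, or of a result reducing all orders to finitely many.

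Several ideas come from other fields. The link between commuting Hessians along a flow and the flow map being a gradient is familiar in optimal transport \cite{KM,LS}. Computations in a common eigenbasis, as in Lemma~\ref{lem:commute}, are classical for Codazzi tensors \cite{DS} and for systems of hydrodynamic type \cite{Tsarev}. That a transnormal map has isoparametric level sets goes back to Wang \cite{Wang} and Alexandrino \cite{Alex}; we give a direct proof in our situation. The final list rests on the structure theory of Cartan, M\"unzner, Terng and Thorbergsson, recalled in Facts~\ref{fact:terng} and~\ref{fact:irreducible}.

We do not classify the functions that have a modified objective function of order three only, or an exact one for a single step size. Exactness without analyticity and state-dependent noise are also left open.

Section~\ref{sec:setting} gives the definitions, and Section~\ref{sec:results} states the results and shows that they are optimal. Section~\ref{sec:aux} contains two lemmas on Hessians. The three theorems are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3}, and a lemma on matrix functions is proved in the appendix.

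\section{Setting}\label{sec:setting}

\subsection{Notation}

Throughout, $F$ is of class $\mathcal C^\infty$ on a convex open subset of $\R^d$. We write $\partial_v$ for the derivative in the direction $v$, $Dw$ for the Jacobian matrix of a vector field $w$, and $[A,B]=AB-BA$. We set
\[
g=\nabla F,\qquad H=\nabla^2F,\qquad T(v)=\partial_vH,\qquad \Phi_h=\id-hg .
\]
The trilinear form $\langle T(a)b,c\rangle$ is symmetric. A vector field $w$ is \emph{closed} if $Dw$ is symmetric. On a convex set this means that $w$ is a gradient.

\subsection{The scheme and its modified equations}

We take $\sigma=\varsigma I$ with a constant $\varsigma\ge0$:
\begin{equation}\label{eq:scheme}
X_{n+1}=\Phi_h(X_n)+h\varsigma\gamma_{n+1}.
\end{equation}
Taylor's formula expands $\mathcal P_h\varphi(x)=\mathbb E[\varphi(X_1)\,|\,X_0=x]$ as a formal series in $h$ whose coefficients are differential operators. Let $\mathcal L^h=h^{-1}\log\mathcal P_h$. The modified equation of order $p$ is the It\^o equation whose generator is $\mathcal L^h$ truncated modulo $h^p$. It is the only choice, modulo $h^p$, for which the expansion of the one-step weak error vanishes through order $h^{p}$. We say that the scheme \emph{has a modified objective function of order $p$} if the coefficients of $1,h,\dots,h^{p-1}$ in the drift $\mathcal L^h\id$ are gradients.

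For $\varsigma=0$, the generator is a derivation $\cV=\sum_kh^k\partial_{b_k}$, and each $b_k$ is a linear combination of elementary differentials of $g$ \cite[Chapter~IX]{HLW}. Expanding the logarithm gives $b_0=-g$, $b_1=-\frac14\nabla\|g\|^2$ and
\begin{align}
b_2&=-\tfrac13H^2g-\tfrac1{12}T(g)g=-\tfrac16H^2g-\tfrac1{12}\nabla\langle g,Hg\rangle,\label{eq:b2}\\
b_3&=-\tfrac14H^3g-\tfrac1{12}HT(g)g-\tfrac1{12}T(g)Hg
=-\tfrac1{12}\bigl(H^3g+[H,T(g)]g+\nabla\|Hg\|^2\bigr).\label{eq:b3}
\end{align}
For general $\varsigma$, let $\cD=\frac{\varsigma^2}2\Delta$. Then $\mathcal P_h=e^{h\cV}e^{h^2\cD}$, and the Baker--Campbell--Hausdorff formula gives
\begin{equation}\label{eq:BCH}
\mathcal L^h=\cV+h\cD+\frac{h^2}2[\cV,\cD]+\frac{h^3}{12}[\cV,[\cV,\cD]]+O(h^4).
\end{equation}
The displayed operators have order at most two. Thus the modified equations of order $p\le4$ are genuine stochastic differential equations, on compact sets and for small $h$. We only use these orders when $\varsigma>0$.

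\subsection{Assumption and exact modified objective functions}

Theorems~\ref{theo:2} and~\ref{theo:3} use the strong convexity and Lipschitz conditions of \cite{BDE}, together with analyticity.

\begin{ass}\label{ass}
The function $F:\R^d\to\R$ is real analytic, and $\mu I\le H\le LI$ for some $0<\mu\le L$. It is normalized so that its minimizer is $0$ and $F(0)=0$.
\end{ass}

A smooth function $G$ is an \emph{exact modified objective function} for the step size $h$ if, for every $x$, the solution of $y'=-\nabla G(y)$ with $y(0)=x$ satisfies $y(h)=\Phi_h(x)$. It is a \emph{local} one if this is only required for $x$ near $0$.

\subsection{Spectral blocks}\label{sec:blocks}

A \emph{spectral block} is a function
\[
F_f(x)=f(\lambda_1(x))+\dots+f(\lambda_n(x))
\]
on a Euclidean space $V$ from the list below, normed by $\|x\|^2=\sum_i\lambda_i(x)^2$. The function $f:\R\to\R$ is analytic, and it is even in cases (B), (C) and (D).

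\begin{enumerate}[label=(\Alph*)]
\item \emph{Jordan algebras.} $V$ consists of the Hermitian $n\times n$ matrices over $\R$, $\C$ or the quaternions $\HH$, or of the Hermitian $3\times3$ matrices over the octonions $\OO$, and the $\lambda_i$ are the eigenvalues. Alternatively $V=\R\times\R^m$ and $\lambda_{1,2}(t,v)=(t\pm\|v\|)/\sqrt2$.
\item \emph{Singular values.} $V$ consists of the $p\times q$ matrices over $\R$, $\C$ or $\HH$, the complex symmetric matrices, the real or complex skew-symmetric matrices, or the quaternionic skew-Hermitian matrices. The $\lambda_i$ are the singular values. For skew-symmetric matrices these come in pairs, and each pair is counted once.
\item \emph{Two exceptional spaces, with $n=3$.} The first consists of the traceless Hermitian $4\times4$ matrices over $\HH$, with $\lambda_i=\nu_1+\nu_{i+1}$ in terms of the eigenvalues $\nu_j$. The second is the complexification of the Hermitian $3\times3$ matrices over $\OO$. There the compact group $E_6\cdot U(1)$ carries $x$ to a real matrix $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$.
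\item \emph{Eikonal quartics.} $V$ carries a quartic form $Q\ne\pm\|x\|^4$ with $\|\nabla Q\|^2=16\|x\|^6$. Writing $Q=\|x\|^4\cos4\vartheta$ with $0\le\vartheta\le\pi/4$, one sets $(\lambda_1,\lambda_2)=\|x\|(\cos\vartheta,\sin\vartheta)$.
\end{enumerate}
For $n=1$, case (A) gives the functions of one variable and case (B) the radial functions. Case (D) contains the quartics $\|x\|^4-2\sum_j\langle C_jx,x\rangle^2$ of \cite{FKM}, where the $C_j$ are anticommuting symmetric involutions. An \emph{orthogonal sum} is a function $\sum_jF_j(x_j)$, where the $x_j$ are the components of $x$ in an orthogonal decomposition of $\R^d$.

We use two standard properties of these spaces.
\begin{enumerate}[label=(S\arabic*)]
\item The coefficients of $p_x(\zeta)=\prod_i(\zeta-\lambda_i(x))$ in case (A), and of $p_x(\zeta)=\prod_i(\zeta^2-\lambda_i(x)^2)$ otherwise, are polynomials in $x$.
\item Near each point of a dense open set, the $\lambda_i$ are smooth, and the fields $e_i=\nabla\lambda_i$ are orthonormal and satisfy $\partial_{e_i}e_j=0$.
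\end{enumerate}
Indeed, up to a trivial summand, (A)--(C) are isotropy representations of symmetric spaces, and the $\lambda_i$ are orthonormal coordinates on a Cartan subspace. Then (S1) is Chevalley's restriction theorem, and (S2) holds because Cartan subspaces meet the orbits orthogonally. In case (D), one has $8\lambda_1^2\lambda_2^2=\|x\|^4-Q$. Moreover $\vartheta$ has unit gradient on the unit sphere wherever $0<\vartheta<\pi/4$. Its gradient lines are therefore arcs of great circles, and $\lambda_1,\lambda_2$ are Cartesian coordinates in the planes of these circles.

By (S1), $F_f$ is locally a multiple of a contour integral of $fp_x'/p_x$, so it is analytic. By (S2), for $x$ in the dense open set one has $x=\sum_i\lambda_ie_i$ and
\begin{equation}\label{eq:section}
F_f\Bigl(\sum_iz_ie_i(x)\Bigr)=\sum_if(z_i),\qquad
\nabla F_f\Bigl(\sum_iz_ie_i(x)\Bigr)=\sum_if'(z_i)e_i(x).
\end{equation}
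This holds first for $z$ near $\lambda(x)$, and then for all $z\in\R^n$ by analyticity.

\section{Main results}\label{sec:results}

\subsection{Statements}

The first theorem needs neither convexity nor analyticity.

\begin{theo}\label{theo:1}
Let $F$ be smooth on a convex open set, and let $\varsigma=0$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The scheme has a modified objective function of order four.
\item The scheme has a modified objective function of every order.
\item $[H,T(g)]=[H,T(Hg)]=0$.
\item $H^kg$ is a gradient for every $k\ge0$.
\item Near each point of a dense open set, $F=\mathrm{const}+\sum_{i=1}^rf_i(\lambda_i)$ for smooth functions $f_i,\lambda_i$ such that the fields $e_i=\nabla\lambda_i$ are orthonormal and $\partial_{e_i}e_j=0$.
\end{enumerate}
The scheme has a modified objective function of order three if and only if $[H,T(g)]=0$.
\end{theo}

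To see why Jordan algebras should appear, write a cubic objective function as $F=\frac12\|x\|^2+\frac16\langle x\circ x,x\rangle$, where $\langle a\circ b,c\rangle$ is symmetric. Then $[H,T(g)]=0$ says that the multiplications by $x$ and by $x\circ x$ commute. This is the Jordan identity.

\begin{theo}\label{theo:2}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The conditions of Theorem~\ref{theo:1} hold.
\item There are local exact modified objective functions for two distinct step sizes in $(0,1/L)$.
\item For every $h\in(0,1/L)$, there is an analytic exact modified objective function on $\R^d$.
\item $F$ is an orthogonal sum of spectral blocks.
\end{enumerate}
\end{theo}

At order two, the modified objective function exists whatever the size of the noise. The last theorem says when this remains true at order four.

\begin{theo}\label{theo:3}
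Under Assumption~\ref{ass}, the scheme \eqref{eq:scheme} has a modified objective function of order four for two distinct values of $\varsigma\ge0$ if and only if $F$ is an orthogonal sum of functions of one variable and radial functions. It then has one for every $\varsigma$.
\end{theo}

\subsection{Optimality}

One family of examples shows that the numbers four and two in Theorems~\ref{theo:1} and~\ref{theo:2} cannot be lowered. On $\R^2$, consider the convex quartic $P(u)=\frac14(u_1^4+u_2^4)+u_1^2u_2^2$. For $L>1$, let
\[
F^{(L)}(x)=\frac12\|x\|^2+(L-1)\min_u\Bigl(P(u)+\frac12\|x-u\|^2\Bigr).
\]

\begin{propo}
The functions $F^{(L)}$ satisfy Assumption~\ref{ass}. For $F^{(3)}$, gradient descent has a modified objective function of order three, but not of order four. For $F^{(7/4)}$, it has an exact modified objective function for $h=1/2$, and for no other $h\in(0,4/7)$.
\end{propo}

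\begin{proof}
The map $\Psi=\id+\nabla P$ is an analytic diffeomorphism. At $x=\Psi(u)$ one has
\[
g=u+L\nabla P(u),\qquad H=(I+L\nabla^2P(u))(I+\nabla^2P(u))^{-1},
\]
so $I\le H\le LI$. For $u\ne0$, the eigenvalues of $H$ are simple and its eigendirections are those of $\nabla^2P(u)$. Modulo $\pi/2$, their angle is half the argument of $(u_1^2-u_2^2,8u_1u_2)$. This is a function of the polar angle of $u$ with nonvanishing derivative. Hence, by Lemma~\ref{lem:N} below, $[H,T(v)]=0$ if and only if $v$ is parallel to $D\Psi(u)u=u+3\nabla P(u)$.

The vectors $u$ and $\nabla P(u)$ are independent when $u_1u_2(u_1^2-u_2^2)\ne0$. Thus $[H,T(g)]$ vanishes identically if and only if $L=3$. In that case $Hg=u+9\nabla P(u)$, so (iii) fails for every $L>1$.

The gradient flow of $F^{(3)}$ is $\Psi(u)\mapsto\Psi(e^{-t}u)$. For $F^{(7/4)}$ one has $\Phi_{1/2}(\Psi(u))=\frac12u+\frac18\nabla P(u)=\Psi(u/2)$. Hence $(2\log2)F^{(3)}$ is exact for $h=1/2$. Theorem~\ref{theo:2} excludes a second step size.
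\end{proof}

\subsection{Consequences}\label{sec:consequences}

Let Assumption~\ref{ass} hold. Each drift in \eqref{eq:drifts} has the form $-\sum_kc_kh^kH^kg$ with all $c_k\ne0$. So does the principal flow of \cite{RWQD}, for which $c_k=1/(k+1)$. By (iv), any one of these drifts is a gradient for all small $h$ if and only if $F$ is an orthogonal sum of spectral blocks.

The same class arises in the question of \cite{CR}. The map $\Phi_h\circ\Phi_h$ is a gradient if and only if $H(x)$ commutes with $H(x-hg(x))$. If this holds for all small $h$, then $[H,T(g)]=0$ and $[H,D^2H(g,g)]=0$. Differentiating the first identity along $g$ and subtracting the second gives $[H,T(Hg)]=0$. Conversely, for an orthogonal sum of spectral blocks, \eqref{eq:section} shows that every composition $\Phi_{h_1}\circ\dots\circ\Phi_{h_k}$ is a gradient.

\section{Auxiliary results on commuting Hessians}\label{sec:aux}

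For a smooth function $\psi$ with Hessian $A$, define the linear space
\[
N^\psi_x=\{v\in\R^d:\ [A(x),\partial_vA(x)]=0\}.
\]
Condition (iii) says that $g$ and $Hg$ take values in $N^F$.

Suppose that $A=\sum_k\alpha_kE_k$ locally, where the $E_k$ are smooth orthogonal projections with sum $I$. Differentiating $AE_l=\alpha_lE_l$ gives
\begin{equation}\label{eq:proj}
E_k(\partial_vA)E_l=(\alpha_l-\alpha_k)E_k\,\partial_vE_l,\qquad k\ne l .
\end{equation}
The matrix $\partial_vE_l$ is symmetric and $E_l(\partial_vE_l)E_l=0$. Hence it vanishes as soon as $E_k\partial_vE_l=0$ for all $k\ne l$.

\begin{lemma}\label{lem:N}
If the number of distinct eigenvalues of $A$ is constant near $x$, then $N_x^\psi$ is the set of directions in which all the eigenprojections of $A$ have zero derivative. If two smooth fields $v,w$ take values in $N^\psi$ on an open set, so does $\partial_vw-\partial_wv$.
\end{lemma}

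\begin{proof}
The first claim follows from \eqref{eq:proj}. It implies the second wherever the number of distinct eigenvalues is locally constant. That set is dense, and we conclude by continuity.
\end{proof}

\begin{lemma}\label{lem:commute}
Let $A=\nabla^2\psi$ and $S$ be Hessians that commute near $x$. Let $a,b$ be common eigenvectors at $x$, with eigenvalues $\alpha\ne\alpha'$ for $A$ and $s,s'$ for $S$. Then $\theta=(\partial_aA)b$ satisfies
\begin{equation}\label{eq:affine}
(S-s)\theta=\frac{s-s'}{\alpha-\alpha'}(A-\alpha)\theta .
\end{equation}
Consequently, if $v\in N^\psi_x$ and $Av\in N_x^\psi$, then $Sv\in N_x^\psi$.
\end{lemma}

\begin{proof}
Let $c$ be any common eigenvector, with eigenvalues $\alpha''$ and $s''$. Put $\tau_A=\langle(\partial_cA)a,b\rangle$ and $\tau_S=\langle(\partial_cS)a,b\rangle$. Both are symmetric in $a,b,c$. Differentiate $AS=SA$ along $c$ and pair the result with $a$ and $b$. Then do the same with $b$ and $c$ exchanged. This gives
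\[
(s-s')\tau_A=(\alpha-\alpha')\tau_S,\qquad (s-s'')\tau_A=(\alpha-\alpha'')\tau_S .
\]
Since $\tau_A=\langle\theta,c\rangle$, eliminating $\tau_S$ yields \eqref{eq:affine}. Finally, $N_x^\psi$ is the orthogonal complement of the set of all such vectors $\theta$, and $S\theta\in\operatorname{span}(\theta,A\theta)$.
\end{proof}

\section{Proof of Theorem~\ref{theo:1}}\label{sec:proof1}

Write $N=N^F$, $w_k=H^kg$ and $K_x=\operatorname{span}\{w_k(x):k\ge0\}$. The main point is that $N$ contains all the $w_k$ once it contains the first two.

\emph{Step 1: the obstructions.} The matrices $J_k=Dw_k$ satisfy $J_0=H$ and $J_{k+1}=T(w_k)+HJ_k$. Suppose that $J_k$ is symmetric and commutes with $H$. Then $J_{k+1}$ is symmetric, and
\begin{equation}\label{eq:curl}
J_{k+2}-J_{k+2}^\top=[H,J_{k+1}]=[H,T(w_k)].
\end{equation}
By induction, $w_2,\dots,w_{k+2}$ are closed if and only if $w_0,\dots,w_k$ take values in $N$. In that case $J_0,\dots,J_{k+1}$ are Hessians that commute with $H$. Together with \eqref{eq:b2} and \eqref{eq:b3}, this proves the claim on order three, (i)$\Leftrightarrow$(iii) and (iv)$\Rightarrow$(iii).

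\emph{Step 2: (iii) implies (iv).} Assume that $w_0,\dots,w_k\in N$, with $k\ge1$. Lemma~\ref{lem:commute} with $A=H$, $S=J_k$ and $v=g$ gives $J_kg\in N$. Lemma~\ref{lem:N} gives
\[
J_kg-w_{k+1}=\partial_gw_k-\partial_{w_k}g\in N .
\]
Hence $w_{k+1}\in N$. This proves (iv), and also
\begin{equation}\label{eq:KN}
K_x\subset N_x\quad\text{for all }x.
\end{equation}

\emph{Step 3: (iii) implies (v).} We work on the dense open set where $r=\dim K_x$ and the number of distinct eigenvalues of $H$ are locally constant. Write $H=\sum_k\kappa_kE_k$. The space $K_x$ is spanned by the nonzero vectors $E_kg$. We label them $E_ig=p_ie_i$, $1\le i\le r$, with $p_i>0$ and $\|e_i\|=1$. By \eqref{eq:KN} and Lemma~\ref{lem:N}, $\partial_{e_i}(E_jg)=E_jHe_i=\delta_{ij}\kappa_ie_i$. Therefore
\begin{equation}\label{eq:flat}
\partial_{e_i}e_j=0,\qquad \partial_{e_i}p_j=\delta_{ij}\kappa_i .
\end{equation}

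We check that $e_i$ is closed, that is, that $\langle\partial_\xi e_i,\xi'\rangle$ is symmetric in $\xi,\xi'$. For $\xi,\xi'\in K$ this follows from \eqref{eq:flat}. For $\xi,\xi'\in K^\perp$ it holds because $e_i$ is a combination, with smooth coefficients, of the closed fields $w_k\in K$. It remains to show that $\langle\partial_\xi e_i,e_j\rangle=0$ for $\xi\in K^\perp$. This is clear if $i=j$. Otherwise,
\[
(\kappa_i-\kappa_j)\langle\partial_\xi e_i,e_j\rangle=\langle T(\xi)e_i,e_j\rangle=\langle\partial_{e_j}(He_i),\xi\rangle=(\partial_{e_j}\kappa_i)\langle e_i,\xi\rangle=0 .
\]
Thus $e_i=\nabla\lambda_i$ locally, and $dF=\sum_ip_i\,d\lambda_i$. So $F$ is locally a function of $\lambda_1,\dots,\lambda_r$, and its mixed derivatives vanish by \eqref{eq:flat}. This is (v).

\emph{Step 4: (v) implies (ii).} On the affine space $x+\operatorname{span}(e_i(x))$, near $x$, the $e_i$ are constant and the $\lambda_i$ are Cartesian coordinates. Hence, if $w,v_1,\dots,v_m$ have the form $\sum_i\phi_i(\lambda_i)e_i$, so does $D^mw(v_1,\dots,v_m)$. All elementary differentials of $g$ therefore have this form, and such fields are closed. Each $b_k$ is thus closed on a dense set, hence everywhere. Since (ii)$\Rightarrow$(i) is trivial, the proof is complete.\qed

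\section{Proof of Theorem~\ref{theo:2}}\label{sec:proof2}

The implication (c)$\Rightarrow$(b) is trivial. To prove (a)$\Rightarrow$(d), we attach an isoparametric submanifold to $F$ in Section~\ref{sec:iso}, and we show in Section~\ref{sec:list} that its reflection group consists of signed permutations. Section~\ref{sec:exact} proves (d)$\Rightarrow$(c). Sections~\ref{sec:one} and~\ref{sec:two} prove (b)$\Rightarrow$(a) by expansions at the minimizer.

\subsection{An isoparametric submanifold}\label{sec:iso}

A submanifold of $\R^d$ is \emph{isoparametric} if its normal bundle is flat and its principal curvatures along each parallel normal field are constant.

\begin{propo}\label{propo:iso}
Assume (a). There is a compact connected isoparametric submanifold $M$, possibly a point, with a parallel orthonormal normal frame $e_1,\dots,e_r$, such that the maps $\pi_z(x)=\sum_iz_ie_i(x)$ satisfy
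\begin{equation}\label{eq:global}
F(\pi_z(x))=\widehat F(z):=\sum_if_i(z_i),\qquad g(\pi_z(x))=\pi_{\nabla\widehat F(z)}(x),\qquad x\in M,\ z\in\R^r .
\end{equation}
The $f_i$ are analytic and vanish at $0$. There is $y\in\R^r$ such that $\pi_y=\id_M$ and the numbers $f_i''(y_i)$ are distinct.
\end{propo}

\begin{proof}
Let $r=\max_x\dim K_x$, let $\Gamma$ be the Gram determinant of $w_0,\dots,w_{r-1}$, and let $U=\{\Gamma\ne0\}$. On $U$, the restriction of $H$ to $K$ has simple eigenvalues $\kappa_1<\dots<\kappa_r$. So the $e_i$ and $p_i$ of Section~\ref{sec:proof1} are defined and smooth on all of $U$. By continuity, the $e_i$ are closed and satisfy \eqref{eq:flat} on $U$. Likewise $\nabla\Gamma\in K$ on $U$, because $\Gamma$ is a function of the $\lambda_i$ wherever Step~3 applies.

Write $w_k=\nabla W_k$, with $W_0=F$. Fix $x_0\in U$, and let $M$ be the connected component of $x_0$ in a level set of $(W_0,\dots,W_{r-1})$. It is compact because $F$ is coercive. Inside $U$, the level set is a submanifold with normal space $K$, on which $\Gamma$ is locally constant. Hence $M\cap\{\Gamma=\Gamma(x_0)\}$ is open and closed in $M$, and $M\subset U$. The normal frame $(e_i)$ is parallel, since $\langle\partial_\xi e_i,e_j\rangle=\langle\partial_{e_j}e_i,\xi\rangle=0$.

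Let $x\in M$. By \eqref{eq:flat}, near $x$ the field $g$ is tangent to the affine space $x+K_x$, and $z\mapsto F(x+\pi_z(x))$ has a diagonal Hessian. By analyticity, both properties hold on all of $x+K_x$. The differential of $x\mapsto x+\pi_z(x)$ maps $T_xM$ into $K_x^\perp$. So $F(x+\pi_z(x))$ does not depend on $x\in M$. Let $z=-y$ be its minimizer. At $x-\pi_y(x)$, the vector $g$ is both in $K_x$ and orthogonal to $K_x$, so this point is $0$. This proves $\pi_y=\id_M$ and \eqref{eq:global}, with $f_i'(y_i)=p_i\ne0$ and $f_i''(y_i)=\kappa_i$.

It remains to show that the principal curvatures are constant. The shape operators $-De_i|_{T_xM}$ commute, by the Ricci equation. Let $\xi$ be a common eigenvector, with $\partial_\xi e_i=\ell_i\xi$. Then $\partial_\xi\pi_z=\langle\ell,z\rangle\xi$, and in particular $\langle\ell,y\rangle=1$. Differentiating \eqref{eq:global} along $\xi$ gives
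\begin{equation}\label{eq:tangent}
\langle\ell,z\rangle\,H(\pi_z(x))\xi=\langle\ell,\nabla\widehat F(z)\rangle\,\xi .
\end{equation}
So $\nabla\widehat F$ maps the hyperplane $\ell^\perp$ into itself. For $z\in\ell^\perp$, all the vectors $(\nabla^2\widehat F(z))^k\nabla\widehat F(z)$ then lie in $\ell^\perp$. Hence the determinant of the first $r$ of them,
\[
\delta(z)=\prod_if_i'(z_i)\prod_{i<j}\bigl(f_j''(z_j)-f_i''(z_i)\bigr),
\]
vanishes on $\ell^\perp$. But $\delta$ is analytic and $\delta(y)\ne0$. Its first nonzero homogeneous Taylor term at $0$ vanishes on only finitely many hyperplanes. Since $\langle\ell,y\rangle=1$, the vector $\ell$ lies in a finite set that does not depend on $x$. The principal curvatures are continuous on the connected manifold $M$, so they are constant.
\end{proof}

\subsection{Identification of the blocks}\label{sec:list}

The hyperplanes $\ell^\perp$ above are the \emph{focal hyperplanes} of $M$. We use the following results on compact connected isoparametric submanifolds, stated in our notation.

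\begin{fact}[Terng \cite{Terng}; see also {\cite[Chapter 6]{PT}}]\label{fact:terng}
The reflections in the focal hyperplanes generate a finite group $\cW\subset O(r)$. The sets $\pi_z(M)$ cover $\R^d$, and $\pi_{sz}(M)=\pi_z(M)$ for $s\in\cW$. Write $\R^r=\Sigma_0\oplus\dots\oplus\Sigma_k$, where $\Sigma_0$ is the fixed space of $\cW$ and the other summands carry its irreducible factors. Then there is a corresponding orthogonal decomposition $\R^d=V_0\oplus\dots\oplus V_k$, with $\dim V_0=\dim\Sigma_0$, in which $M=\{\mathrm{point}\}\times M_1\times\dots\times M_k$. Each $M_j$ is a full irreducible isoparametric submanifold of $V_j$, with normal spaces parametrized by $\Sigma_j$.
\end{fact}

\begin{fact}\label{fact:irreducible}
If $\dim\Sigma_j=1$, then $M_j$ is a sphere. If the group of $M_j$ has type $A_2$, then $M_j$ is a set of traceless Hermitian $3\times3$ matrices over $\R$, $\C$, $\HH$ or $\OO$ with prescribed distinct eigenvalues \cite{Cartan}. If it has type $B_2$, then the function equal to $\operatorname{Re}(z_1+\mathrm iz_2)^4$ on $\pi_z(M_j)$ is a quartic form $Q$ with $\|\nabla Q\|^2=16\|x\|^6$ \cite{Munzner}. If $\dim\Sigma_j\ge3$, then $M_j$ is a principal orbit of the isotropy representation of an irreducible symmetric space, and its group is the Weyl group of that space \cite{Thorbergsson}.
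\end{fact}

\begin{proof}[Proof of (a)$\Rightarrow$(d)]
By \eqref{eq:global} and Fact~\ref{fact:terng}, $\widehat F$ is $\cW$-invariant. For $s\in\cW$, the matrix $s\nabla^2\widehat F(y)s^{-1}=\nabla^2\widehat F(sy)$ is therefore diagonal. Since $\nabla^2\widehat F(y)$ is diagonal with simple spectrum, $s$ is a signed permutation. So every focal hyperplane has the form $\{z_i=0\}$ or $\{z_i=\pm z_j\}$.

Join $i$ and $j$ if one of the hyperplanes $\{z_i=\pm z_j\}$ is focal, and call the connected components of this graph \emph{classes}. After changing the signs of some $e_i$, the edges of a spanning forest correspond to hyperplanes $\{z_i=z_j\}$. The group $\cW$ is then a product over the classes. On a class of size $n$, its factor is one of the following: the permutation group $S_n$, the group $B_n$ of all signed permutations, or its subgroup $D_n$ ($n\ge2$) with an even number of sign changes.

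By invariance, the $f_i$ of one class equal a single function $f$, which is even in types $B_n$ and $D_n$. By Fact~\ref{fact:terng}, $F$ is an orthogonal sum with one term for each class. We identify each term with Fact~\ref{fact:irreducible} and the list of symmetric spaces and their root systems \cite[Chapter~X]{Helgason}.
\begin{itemize}
\item Type $S_n$. The space is the sum of the fixed line and, if $n\ge2$, a factor of type $A_{n-1}$. For $n=2$ we obtain $\R\times\R^m$. For $n\ge3$ the factor consists of traceless Hermitian matrices over $\R$, $\C$ or $\HH$, or over $\OO$ if $n=3$. The fixed line supplies the multiples of the identity. This is case (A).
\item Type $B_1$ gives a radial function, and type $B_2$ gives case (D).
\item Type $D_2$ corresponds to a product of two spheres. It gives case (D), with $x=(u,v)$ and $Q=\|x\|^4-2(\|u\|^2-\|v\|^2)^2$.
\item Types $B_n$ and $D_n$ with $n\ge3$, where $D_3=A_3$. The spaces BDI, AIII, CII, CI, DIII and the orthogonal and symplectic groups give case (B). The only others are $SU(8)/Sp(4)$ and EVII, which give case (C).
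\end{itemize}
For the matrix and exceptional spaces, it remains to compare $z$ with the standard coordinates $\lambda$. They differ by an isometry that normalizes the group, hence, up to a group element, by a symmetry of the Coxeter diagram. In type $A$, this symmetry is realized by $x\mapsto-x$ on traceless matrices. In type $B_n$ with $n\ge3$, it is trivial. In type $D_n$, it changes the sign of one coordinate, which has no effect because $f$ is even. For $D_4$ there is also triality, which is realized by an automorphism of $\mathfrak{so}(4,4)$ or $\mathfrak{so}(8,\C)$, and so by an isometry of $V$. Each term is therefore isometric to a spectral block.
\end{proof}

\subsection{Construction of exact modified objective functions}\label{sec:exact}

\begin{proof}[Proof of (d)$\Rightarrow$(c)]
It suffices to treat one block $F_f$. By \eqref{eq:section}, $f'(0)=0$ and $\mu\le f''\le L$. So $\phi=\id-hf'$ is an analytic contraction of $\R$ with $\phi'>0$. Put $q=\phi'(0)\in(0,1)$. By Koenigs' theorem, there is an analytic germ $\chi$, unique with $\chi'(0)=1$, such that $\chi\circ\phi=q\chi$. The formula $\chi=q^{-k}\chi\circ\phi^k$ extends it to $\R$, with $\chi'>0$. Define
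\[
\widetilde f(t)=-\frac{\log q}{h}\int_0^t\frac{\chi(s)}{\chi'(s)}\,ds .
\]
This function is analytic, and it is even when $f$ is even. Over a time $h$, the flow of $-\widetilde f'$ multiplies $\chi$ by $q$, so its time-$h$ map is $\phi$.

By \eqref{eq:section}, both $\Phi_h$ and the gradient flow of $F_{\widetilde f}$ act coordinatewise on each space $\operatorname{span}(e_i(x))$. They therefore agree at time $h$ on a dense set. The flow does not increase $\|x\|$, so it exists for all positive times, and the agreement extends to every $x$ by continuity.
\end{proof}

\subsection{Consequences of one step size}\label{sec:one}

Let $h\in(0,1/L)$ admit a local exact modified objective function, and let $G$ be $h$ times that function. A gradient flow has no nonconstant periodic orbit, so $\nabla G(0)=0$. We only use the following formal property.
\begin{itemize}
\item[$(\mathrm E_h)$] The Taylor series of $\Phi_h$ at $0$ is the time-one map of $-\nabla G$, for a formal series $G$ without linear term.
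\end{itemize}

\begin{lemma}\label{lem:split}
If $(\mathrm E_h)$ holds, then $F$ is an orthogonal sum over the eigenspaces of $H(0)$, and each term satisfies $(\mathrm E_h)$.
\end{lemma}

In particular, if $H(0)$ has simple spectrum, one step size already forces $F$ to be separable.

\begin{proof}
The matrix $B_0=\nabla^2G(0)=-\log(I-hH(0))$ has the same eigenspaces as $H(0)$, with distinct eigenvalues $\beta_i>0$. Let $x_i$ denote the components of $x$ in these eigenspaces. Call a monomial \emph{mixed} if it involves at least two of them. Suppose that $G$ has mixed terms, and let $P$ be the sum of those of lowest degree $n\ge3$. Variation of constants gives
\[
\Phi_h(x)=\Phi^0(x)-\int_0^1e^{-(1-t)B_0}\nabla P(e^{-tB_0}x)\,dt+O(\|x\|^n),
\]
where $\Phi^0$ acts on each $x_i$ separately.

Write $P=\sum_\alpha P_\alpha$, where $P_\alpha$ has degree $\alpha_i$ in $x_i$, and let $s_\alpha=\sum_i\alpha_i\beta_i$. The $i$-th component of the integral is $\sum_\alpha c_{\alpha,i}\nabla_{x_i}P_\alpha$, with
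\[
c_{\alpha,i}=e^{-s_\alpha/2}\int_{-1/2}^{1/2}\cosh\bigl(t(s_\alpha-2\beta_i)\bigr)\,dt .
\]
Since $D\Phi_h$ is symmetric, $\langle x_i,D\Phi_h\,x_j\rangle=\langle x_j,D\Phi_h\,x_i\rangle$. In degree $n$, this gives
\[
\sum_\alpha(c_{\alpha,i}-c_{\alpha,j})\alpha_i\alpha_jP_\alpha=0,\qquad i\ne j.
\]
Choose $P_\alpha\ne0$ and $i\ne j$ with $\alpha_i\alpha_j\ne0$. Then $|s_\alpha-2\beta_i|=|s_\alpha-2\beta_j|$, so $s_\alpha=\beta_i+\beta_j$. This is impossible because $n\ge3$.

Thus $G$ has no mixed term, and the Taylor series of $\Phi_h$ acts on each $x_i$ separately. The lemma follows because $F$ is analytic.
\end{proof}

Condition (iii) is stable under orthogonal sums. To prove (b)$\Rightarrow$(a), we may therefore assume from now on that $H(0)$ is scalar. Then $D\Phi_h(0)=qI$ with $q\in(0,1)$. By Poincar\'e's linearization theorem \cite{Arnold}, there is an analytic germ $\Psi$ such that
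\begin{equation}\label{eq:Psi}
\Phi_h(\Psi(u))=\Psi(qu),\qquad \Psi=\sum_{m\ge0}\Psi_m,\qquad\Psi_0=\id ,
\end{equation}
where $\Psi_m$ is homogeneous of degree $m+1$. Put $A=D\Psi$ and $A_m=D\Psi_m$. Define the field $v_h$ by $v_h(\Psi(u))=A(u)u$, so that $\Phi_h$ is its flow at time $\log q$. Differentiating \eqref{eq:Psi} gives
\begin{equation}\label{eq:HA}
I-hH(\Psi(u))=qA(qu)A(u)^{-1}.
\end{equation}
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:matrix}
Let $q\in(0,1)$, and let $A(t)$ be a matrix function, analytic near $t=0$, with $A(0)=I$. If $tA'(t)A(t)^{-1}$ and $A(qt)A(t)^{-1}$ are symmetric, then all the $A(t)$ are diagonal in one orthonormal basis.
\end{lemma}

\begin{lemma}\label{lem:one}
If $(\mathrm E_h)$ holds, then for each $u$ the matrices $A_m(u)$ are symmetric and commute. Moreover $v_h$ takes values in $N^F$.
\end{lemma}

\begin{proof}
The pullback of $\nabla G$ by $\Psi$ is invariant under $u\mapsto qu$, so it equals its linear part $-(\log q)u$. Hence the Taylor series of $v_h$ is $-\nabla G/\log q$, and $v_h$ is closed.

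For fixed $u$, the function $\widetilde A(t)=A(tu)$ satisfies $t\widetilde A'\widetilde A^{-1}=Dv_h(\Psi(tu))-I$. With \eqref{eq:HA}, this shows that Lemma~\ref{lem:matrix} applies, and the first claim follows. By \eqref{eq:HA} again, the matrices $H(\Psi(tu))$ commute. Differentiating at $t=1$ gives $[H,T(v_h)]=0$.
\end{proof}

\subsection{Two step sizes}\label{sec:two}

We now prove (b)$\Rightarrow$(a). Let $h>h'$ be the two step sizes, and let $q$, $\Psi$ and $A$ be those of $h$. By Lemma~\ref{lem:one}, $\Psi=\nabla\psi$ near $0$. We work in a small ball on which $A$ is positive definite. The plan is to prove (iii) for $\psi$, and then to transfer it to $F$.

\emph{Step 1: joint eigenprojections.} Let $\cA(u)$ be the commutative algebra generated by the $A_m(u)$, $m\ge0$. Let $\cU$ be the cone where its dimension takes the maximal value $s$. Given a point of $\cU$, some finite linear combination of the $A_m$ has $s$ distinct eigenvalues there, hence also outside a proper algebraic set. So $\cU$ is open and dense, and the minimal projections $E_1,\dots,E_s$ of $\cA(u)$ are locally smooth on $\cU$. They are constant along rays. The spaces
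\[
\cN_u=\{\xi:\ \partial_\xi E_k(u)=0\text{ for all }k\}
\]
therefore satisfy $u\in\cN_u=\cN_{tu}$.

Call $u$ \emph{good} if both $A(u)$ and $H(\Psi(u))$, which belong to $\cA(u)$, have $s$ distinct eigenvalues. This is an open condition. At good points, Lemma~\ref{lem:N} gives
\begin{equation}\label{eq:good}
N_u^\psi=\cN_u,\qquad N^F_{\Psi(u)}=A(u)\,\cN_u .
\end{equation}
For $u\in\cU$, the eigenvalues $a_k(t)$ of $A(tu)$ are $s$ distinct analytic functions with $a_k(0)=1$. The functions $a_k(qt)/a_k(t)$ are also distinct, because a continuous function invariant under $t\mapsto qt$ is constant. By \eqref{eq:HA}, $tu$ is good for all small $t>0$. Expanding in $t$, we obtain the following principle.
\begin{itemize}
\item[$(*)$] If an analytic germ of vector field takes values in $\cN$ at good points, then each of its homogeneous parts takes values in $\cN$ on $\cU$.
\end{itemize}

\emph{Step 2: the second flow.} Let $\eta=\sum_{m\ge0}\eta_m$ be the pullback of $v_{h'}$ by $\Psi$, where $\eta_m$ has degree $m+1$ and $\eta_0=\id$. By Lemma~\ref{lem:one} for $h'$, \eqref{eq:good} and $(*)$, all the $\eta_m$ take values in $\cN$.

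Let $\rho=h'/h$ and $q'=1-\rho+\rho q$. Since $\Phi_{h'}=(1-\rho)\id+\rho\Phi_h$,
\[
e^{(\log q')\partial_\eta}\Psi=\Phi_{h'}\circ\Psi=(1-\rho)\Psi+\rho\Psi(q\,\cdot).
\]
The operator $\partial_{\eta_0}$ multiplies a homogeneous field by its degree, and $\partial_{\eta_n}$ raises the degree by $n$. By Duhamel's formula, for $m\ge1$ the terms of degree $m+1$ give
\[
q'^{\,m+1}\Psi_m+\frac{q'^{\,m+1}-q'}{m}\,\eta_m+R_m=(1-\rho+\rho q^{m+1})\Psi_m .
\]
Here $R_m$ is a linear combination of fields $\partial_{\eta_{n_1}}\cdots\partial_{\eta_{n_j}}\Psi_n$ in which all indices are less than $m$. By strict convexity, $q'^{\,m+1}<1-\rho+\rho q^{m+1}$. Hence
\begin{equation}\label{eq:eta}
\eta_m=c_m\Psi_m+c_m'R_m,\qquad c_m\ne0 .
\end{equation}

Say that a homogeneous polynomial field $w$ has \emph{level $m$} if, on $\cU$, one has $Dw(u)\in\cA(u)$ and $w(u)=p(A_1(u),\dots,A_m(u))u$ for some polynomial $p$. By Euler's identity, $\Psi_m$ has level $m$. If $w$ and $\eta_n$ have level $m$, so does $\partial_{\eta_n}w$. Indeed, its Jacobian $\partial_{\eta_n}Dw+Dw\,D\eta_n$ lies in $\cA$ because $\eta_n\in\cN$. Moreover, writing $\eta_n=p(A_1,\dots,A_m)u$,
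\[
\partial_{\eta_n}w=Dw\,p(A_1,\dots,A_m)u=(\deg w)\,p(A_1,\dots,A_m)w .
\]
By induction in \eqref{eq:eta}, $R_m$ has level $m-1$ and $\eta_m$ has level $m$.

\emph{Step 3: all the $\Psi_n$ take values in $\cN$.} Fix $u\in\cU$, indices $k\ne l$, and vectors $a,b$ in the ranges of $E_k$ and $E_l$. Let $m$ be the first index for which $A_m(u)$ has different eigenvalues on these two ranges. Put $\theta=(\partial_aA_m)b$. By \eqref{eq:proj}, $\cN_u$ is the orthogonal complement of the set of all vectors $\theta$ obtained in this way.

Apply \eqref{eq:affine} to the pairs $A_m,A_n$. It gives $A_n\theta\in\operatorname{span}(\theta,A_m\theta)$ for all $n$, and $A_n\theta\in\R\theta$ for $n<m$. Since $R_m$ has level $m-1$ and $\langle\theta,u\rangle=0$, we get $\langle\theta,R_m(u)\rangle=0$. Then \eqref{eq:eta} gives $\langle\theta,A_mu\rangle=0$. Hence $\langle\theta,A_nu\rangle=0$ for all $n$, which proves $\Psi_n(u)\in\cN_u$.

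\emph{Step 4: conclusion.} At good points, the vectors $u$, $A(u)u$ and $\Psi(u)$ now lie in $N^\psi_u$. The closed field $w=A\Psi=\frac12\nabla\|\Psi\|^2$ has Jacobian $\partial_\Psi A+A^2$, which therefore commutes with $A$. Lemma~\ref{lem:commute} gives $Dw(u)u\in N^\psi_u$. The homogeneous parts of $Dw(u)u$ are positive multiples of those of $w$. So $w(u)\in N^\psi_u$ by $(*)$.

Thus $\psi$ satisfies (iii) on any ball of good points, and \eqref{eq:KN} gives $\cA(u)\Psi(u)\subset\cN_u$ there. One has $\Psi(u)=\bigl(\int_0^1A(tu)\,dt\bigr)u$, and the integral is invertible in $\cA(u)$. Hence $\cA(u)u\subset\cN_u$, and \eqref{eq:good} gives $\cA(u)u\subset N^F_{\Psi(u)}$.

At the point $\Psi(u)$, both $g=(\Psi(u)-\Psi(qu))/h$ and $Hg$ belong to $\cA(u)u$. So $F$ satisfies (iii) on a nonempty open set, and everywhere by analyticity. This completes the proof of Theorem~\ref{theo:2}.\qed

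\section{Proof of Theorem~\ref{theo:3}}\label{sec:proof3}

We first compute the obstruction created by the noise, and then evaluate it on the spaces of Proposition~\ref{propo:iso}.

Applying \eqref{eq:BCH} to $\id$ gives the drift
\[
b_0+hb_1+h^2\Bigl(b_2-\frac12\cD b_0\Bigr)+h^3\Bigl(b_3-\frac12\cD b_1+\frac1{12}\cD(Hg)-\frac16\nabla^2(\cD F)g\Bigr)+O(h^4).
\]
The operator $\cD$ maps gradients to gradients, and $\nabla^2(\cD F)g=\nabla\langle\nabla\cD F,g\rangle-H\nabla\cD F$. By \eqref{eq:b2}, \eqref{eq:b3} and \eqref{eq:curl}, there is a modified objective function of order four if and only if
\[
H^2g\quad\text{and}\quad H^3g-\varsigma^2H\nabla\Delta F
\]
are closed. This holds for two values of $\varsigma$ if and only if (iii) holds and $H\nabla\Delta F$ is closed. It then holds for all $\varsigma$. These conditions are satisfied by functions of one variable and by radial functions, and they are stable under orthogonal sums.

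Conversely, assume them, and use the notation of Sections~\ref{sec:iso} and~\ref{sec:list}. Let $m_\ell$ be the dimension of the common eigenspace of the shape operators associated with $\ell$. By \eqref{eq:global} and \eqref{eq:tangent}, outside the focal hyperplanes,
\[
\Lambda(z):=\Delta F(\pi_z(x))=\sum_if_i''(z_i)+\sum_\ell m_\ell\frac{\langle\ell,\nabla\widehat F(z)\rangle}{\langle\ell,z\rangle}.
\]
The closed one-form associated with $H\nabla\Delta F$ restricts on $K_x$ to $\sum_if_i''(z_i)\,\partial_i\Lambda\,dz_i$. Hence $(f_i''(z_i)-f_j''(z_j))\,\partial_i\partial_j\Lambda=0$. For $i\ne j$ the first factor is nonzero at $y$, so $\partial_i\partial_j\Lambda=0$ by analyticity.

Suppose that some class has more than one element. Choose $i\ne j$ such that $\{z_i=z_j\}$ is focal, and write $f=f_i=f_j$. The terms of $\Lambda$ that involve both $z_i$ and $z_j$ are
\[
m_-\frac{f'(z_i)-f'(z_j)}{z_i-z_j}+m_+\frac{f'(z_i)+f'(z_j)}{z_i+z_j},
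\]
where $m_-\ge1$, $m_+\ge0$, and $f$ is even if $m_+>0$. Write $f'(t)=\sum_ka_kt^k$. For $k\ge4$, the coefficient of $z_i^{k-3}z_j^2$ in this expression is $(m_-+m_+)a_k$, so $a_k=0$. Thus $f''$ is a polynomial. It is bounded, hence constant, which contradicts $f''(y_i)\ne f''(y_j)$.

Every class therefore has one element. Its block is a function of one variable (type $S_1$) or a radial function (type $B_1$).\qed

\appendix

\section{Proof of Lemma~\ref{lem:matrix}}\label{app}

We argue by induction on the size $d$ of the matrices. Put $B(t)=tA'(t)A(t)^{-1}$ and $R(t)=A(qt)A(t)^{-1}$. The matrix $tR'(t)=B(qt)R(t)-R(t)B(t)$ is symmetric, which means that
\begin{equation}\label{eq:app}
[B(t)+B(qt),R(t)]=0 .
\end{equation}
Dividing $A$ by $(\det A)^{1/d}$, we may assume that $B$ is traceless. If $B=0$, there is nothing to prove. Otherwise $B=t^mB_m+O(t^{m+1})$, where $m\ge1$ and $B_m$ is symmetric and not scalar. Decompose all matrices into blocks along the eigenspaces of $B_m$.

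Suppose that $B$ is not block diagonal. Let $t^nC$ be the leading term of its off-diagonal part, so that $n>m$. From $tA'=BA$ we get $A=I+t^mB_m/m+\cdots$, with off-diagonal part $t^nC/n+\cdots$. Hence $R=I+\frac{q^m-1}mt^mB_m+\cdots$, with off-diagonal part $\frac{q^n-1}nt^nC+\cdots$. At order $t^{m+n}$, the off-diagonal part of \eqref{eq:app} reads
\[
\Bigl((1+q^m)\frac{q^n-1}{n}-(1+q^n)\frac{q^m-1}{m}\Bigr)[B_m,C]=0 .
\]
Write $q=e^{-2\tau}$. The sequence $\frac{1-q^j}{j(1+q^j)}=\frac{\tanh(j\tau)}{j}$ is strictly decreasing, so the scalar factor is nonzero. Thus $[B_m,C]=0$, which forces $C=0$, a contradiction.

So $B$ is block diagonal, and so is $A$. The induction hypothesis applies to each block.\qed

\end{document}
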